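\documentclass[10pt, a4paper]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{\bf Tight Bounds on the Approximability of a Pair of\\Decision Trees, OBDDs or DNFs Separating Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem, introduced by Stein and Andres, of finding two forms of least total complexity such that one accepts a set $A \subseteq \{0,1\}^J$, the other accepts a set $B \subseteq \{0,1\}^J$, and no point is accepted by both.
For $N = |A|+|B|$, Stein and Andres rule out the approximation ratio $o(\ln N)$ unless \textsc{p=np}.
Under the same assumption, we rule out the ratio $N^{1-\epsilon}$, for every $\epsilon > 0$, for the size of binary decision trees, for the size and width of ordered binary decision diagrams with a free variable order, and for the length of disjunctive normal forms.
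The exponent is optimal.
The bound holds also for the classical problem of finding one smallest decision tree consistent with $N$ labeled points.
For the depth of disjunctive normal forms, we give an $O(\ln N)$-approximation algorithm, which shows that the logarithmic bound is tight in that case.
\end{abstract}

\section{Introduction}

A classifier that may abstain computes a partial function.
\citet{stein-2021} encode a partial Boolean function by two forms of the same type.
One accepts the points classified as positive, the other accepts the points classified as negative, and no point may be accepted by both.
Their learning problem, \textsc{partial-separation}, asks for such a pair of least total complexity that classifies $N$ given labeled points correctly.
For binary decision trees, ordered binary decision diagrams (OBDDs) and disjunctive normal forms (DNFs), they prove that no polynomial-time algorithm has an approximation ratio $o(\ln N)$ unless \textsc{p=np}.

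This bound leaves a wide range open.
An algorithm with a logarithmic ratio would compress the data almost as well as possible.
A ratio of about $N$, on the other hand, is what one gets by storing the data point by point.
We ask which end of this range is the correct one.

We show that the answer depends on whether size or depth is measured; see Tab.~\ref{tab:results}.
For all measures of size, no polynomial-time algorithm achieves the ratio $N^{1-\epsilon}$ unless \textsc{p=np}.
For depth, a logarithmic ratio is achievable.
All reductions and algorithms are deterministic.

The principal result is the one for decision trees (Theorem~\ref{thm:trees}).
It holds already for the problem of finding a single consistent tree, and for points with a bounded number of ones.
The bound for OBDDs (Theorem~\ref{thm:obdd}) requires data that is hard for all variable orders at once.
The bound for the length of DNFs (Theorem~\ref{thm:dnf}) is a short adaptation of a known reduction, and the algorithm for the depth of trees is known.
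We include both in order to complete the table.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Form & Regularizer & Excluded by Stein and Andres & Excluded here & Achievable\\
\midrule
Decision tree & nodes & $o(\ln N)$ & $N^{1-\epsilon}$ & $O(N)$\\
OBDD & interior nodes & $o(\ln N)$ & $N^{1-\epsilon}$ & $O(N)$\\
OBDD & width & exact solution & $N^{1-\epsilon}$ & $O(N)$\\
DNF & length & $o(\ln N)$ & $N^{1-\epsilon}$ & $O(N \ln N)$\\
\midrule
Decision tree & depth & $o(\ln N)$ & & $O(\ln N)$\\
DNF & depth & $o(\ln N)$ & & $O(\ln N)$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximation ratios for \textsc{partial-separation}. Exclusions assume $\textsc{p} \neq \textsc{np}$.}
\label{tab:results}
\end{table}

\section{Related Work}

The closest work is that of \citet{stein-2021}.
Its bounds are inherited from \textsc{min-set-cover}, which admits a logarithmic approximation.
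Stronger bounds therefore need different reductions.

For the problem of finding a smallest decision tree consistent with labeled data, \citet{hancock-1996} exclude every constant ratio unless \textsc{p=np}.
They exclude the ratio $2^{(\log \mathrm{opt})^\delta}$, for every $\delta < 1$, unless \textsc{np} has quasi-polynomial-time algorithms.
Under assumptions of the exponential-time type, \citet{alekhnovich-2008} and \citet{koch-2023} rule out learning decision trees by larger trees in polynomial time.
\citet{koch-2024} prove \textsc{np}-hardness of every constant ratio for learners with queries.
We know of no published bound $N^{1-\epsilon}$ for this problem.
The minimum depth is approximated within a logarithmic ratio by a greedy algorithm of Moshkov; see \citet{moshkov-2011}.

For consistent OBDDs, hardness of approximation is studied by \citet{shimozono-1998} and, for a fixed variable order, by \citet{kristensen-2006}.
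\citet{chalermsook-2014} obtain the optimal exponent for acyclic automata, which read their input in a prescribed order.
We adopt their idea of forcing a device to remember the colors of a tuple of vertices.
To make it work for every order, we select a coordinate by a weighted sum, an idea used by \citet{savicky-2000} for read-once branching programs.

For a single consistent DNF, the bound $N^{1-\epsilon}$ is due to \citet{alekhnovich-2008}, in combination with \citet{zuckerman-2007}; see also \citet{chalermsook-2014}.
It does not transfer to pairs automatically, as the second DNF might have to be long.
We use their construction and observe that it admits a short second DNF.

The related problem of finding a small set accepted by a monotone circuit is an intermediate step in our reduction to decision trees.
\citet{alekhnovich-2001} amplify its hardness by composing a formula with itself, and \citet{umans-1999} amplifies the hardness of a variant by dispersers.
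\citet{marx-2013} creates a gap by a conjunction over a perfect family of hash functions; see also \citet{guruswami-2026}.
Lemma~\ref{lem:circuit} and Def.~\ref{def:sites} draw on these three ideas.
We prove the statement we need in full.

\section{Problem Statement}

We use the terminology of \citet{stein-2021}.
\emph{Boolean labeled data} consists of a finite set $J$ of variables and disjoint, non-empty sets $A, B \subseteq X = \{0,1\}^J$.
We write $N = |A| + |B|$ and $[k] = \{1, \dots, k\}$.
Where convenient, we identify a point $x \in X$ with the set of variables at which it is one.

\begin{definition}[\citet{stein-2021}]
Let $f \colon \Theta \to \{0,1\}^X$ be a family of Boolean functions, and let $R \colon \Theta \to \mathbb{N}_0$ be a \emph{regularizer}.
Given Boolean labeled data, \textsc{partial-separation} is the problem
\begin{equation}
\min \{ R(\theta) + R(\theta') \mid f_\theta(A) = \{1\},\ f_{\theta'}(B) = \{1\},\ f_\theta + f_{\theta'} \leq 1 \textnormal{ on } X \} \enspace .
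\end{equation}
\end{definition}

\begin{definition}
A form $\theta$ \emph{separates} the data iff $f_\theta(A) = \{1\}$ and $f_\theta(B) = \{0\}$.
\textsc{separation} is the problem of minimizing $R(\theta)$ over all forms that separate the data.
\end{definition}

The first form of any feasible pair separates the data.
Conversely, a separating tree or OBDD and its copy with the output labels exchanged are a feasible pair of twice the cost.
Stein and Andres call these two families \emph{polynomially negatable}.

\section{Preliminaries}

\subsection{Forms}

Each interior node of a \emph{binary decision tree} tests a variable and has a 0-child and a 1-child.
Each leaf is labeled 0 or 1.

An \emph{OBDD} is the analogous acyclic digraph with two sinks in which all paths test variables in accordance with one linear order of $J$, each at most once.
The order is part of the form.
The \emph{width} is the greatest number of nodes that test the same variable.

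A \emph{DNF} is a disjunction of \emph{terms}, i.e., of conjunctions of literals.
Its \emph{length} is the total number of literals, and its \emph{depth} is the greatest number of literals in a term.

\subsection{Graph Coloring}

Graphs $G = (V,E)$ are simple and have $n$ vertices and at least one edge.
We write $\chi$ for the chromatic number and set $\bar\chi = \chi / (1 + \ln n)$.

\begin{theorem}[\citet{zuckerman-2007}]
\label{thm:coloring}
For every $\delta > 0$, it is \textsc{np}-hard to distinguish graphs with $\chi \leq n^\delta$ from graphs with $\chi \geq n^{1-\delta}$.
\end{theorem}

We call $T \subseteq V^r$ \emph{independent} iff there are no $v, v' \in T$ and $i \in [r]$ with $v_i v'_i \in E$.
The following fact is standard.

\begin{lemma}
\label{lem:product}
Any cover of $V^r$ by independent sets has at least $\bar\chi^r$ members.
\end{lemma}

\begin{proof}
For non-empty $U \subseteq V$, let $\alpha(U)$ be the independence number of the subgraph induced by $U$.
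Choose $U$ so as to maximize $\beta = |U|/\alpha(U)$.
Removing a largest independent set from $G$, $j \geq 1$ times in succession, leaves at most $n(1-1/\beta)^j < n e^{-j/\beta}$ vertices.
Hence $\chi \leq \lceil \beta \ln n \rceil$, and so $\bar\chi \leq \beta$.
An independent subset of $V^r$ contains at most $\alpha(U)^r$ points of $U^r$.
Thus, at least $\beta^r$ such sets are needed.
\end{proof}

\subsection{Expanders and Monotone Circuits}

\begin{theorem}[\citet{guruswami-2009}]
\label{thm:expander}
Fix $\alpha > 0$.
For all integers $n$ and $2 \leq L \leq 2^n$, there are positive integers $D = O((n \log L)^{1 + 1/\alpha})$ and $M \leq D^2 L^{1+\alpha}$, and there is a map $\Gamma$ from $\{0,1\}^n$ to subsets of $[M]$ of size at most $D$, computable in time polynomial in $n$, such that
\begin{equation}
\Big| \bigcup_{x \in S} \Gamma(x) \Big| \geq \frac{D|S|}{2}
\qquad \textnormal{for all } S \subseteq \{0,1\}^n \textnormal{ with } |S| \leq L \enspace .
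\label{eq:expansion}
\end{equation}
\end{theorem}

\begin{definition}
A \emph{monotone circuit} $C$ consists of a set $I$ of inputs and of \textsc{and} and \textsc{or} gates with two predecessors each.
Inputs and gates are its \emph{nodes}, $|C|$ is their number, and $o$ is the output node.
It \emph{accepts} $Y \subseteq I$ iff $o$ has the value one when precisely the inputs in $Y$ are one.
An \textsc{and} gate with predecessors $w, w'$ has the \emph{cuts} $\{w\}$ and $\{w'\}$.
An \textsc{or} gate with predecessors $w, w'$ has the one cut $\{w, w'\}$.
\end{definition}

Thus, a gate has the value zero iff all nodes of one of its cuts have the value zero.

\section{Hardness}

\subsection{Binary Decision Trees}

In this section, we reduce \textsc{3-sat} to the separation of data by a small tree.
We first construct a monotone circuit.
It is important that the gap is almost as large as the number of inputs.
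The number of gates may be any polynomial.

\begin{lemma}
\label{lem:circuit}
For every integer $\rho \geq 2$, there are an integer $c$ and a polynomial-time algorithm that maps any 3-CNF $\varphi$ with a sufficiently large number $n$ of variables to a monotone circuit $C$ such that, for $s = n^5$:
\begin{enumerate}
\item $|I| \leq s^{\rho+2}$ and $|C| \leq s^c$.
\item If $\varphi$ is satisfiable, $C$ accepts a set of size at most $s$.
\item If $\varphi$ is unsatisfiable, $C$ accepts no set of size at most $\rho s^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\varphi$ has no repeated clauses.
Apply Theorem~\ref{thm:expander} with $\alpha = 1/\rho$ and $L = 3\rho s^\rho$ to strings of length $n$.
The degree is then $D = O((n \log n)^{\rho+1})$.
In order to make it small in terms of $s$, we first pad the formula.
More precisely, we henceforth let $\nu$ denote the number of variables that occur in $\varphi$, we add unused variables so that $n = \nu^{\rho+2}$, and we apply Theorem~\ref{thm:expander} to strings of length $\nu$ instead.\footnote{Throughout, $n$ and $s = n^5$ refer to the padded formula. Padding takes polynomial time for fixed $\rho$.}
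For large $\nu$, we have $L \leq 2^\nu$ and $D = O((\nu \log \nu)^{\rho+1}) \leq n$.
With $I = [M]$, this gives
\[
|I| \leq n^2 (3\rho)^2 s^{\rho+1} \leq s^{\rho+2} \enspace .
\]

For $x \in \{0,1\}^\nu$, let $x^{t \leftarrow \beta}$ be $x$ with its $t$-th bit set to $\beta$.
For $Y \subseteq I$, define $\mathcal{L}_0 = \{0^\nu\}$ and, for $t \in [\nu]$,
\begin{equation}
\mathcal{L}_t = \{ x^{t \leftarrow \beta} \mid x \in \mathcal{L}_{t-1},\ \beta \in \{0,1\},\ \Gamma(x^{t \leftarrow \beta}) \subseteq Y \} \enspace .
\end{equation}
Call $Y$ \emph{small} iff $|Y| \leq \rho s^\rho$.
If $Y$ is small, then $|\mathcal{L}_t| < L$ for all $t$, for otherwise \eqref{eq:expansion} would give $|Y| \geq L/2$.
We construct a circuit that accepts a small set $Y$ iff $\mathcal{L}_\nu$ contains a satisfying assignment.
For now, we allow constants.

Choose a prime $p$ with $\nu L^2 < p \leq 2\nu L^2$.
For $z \in \mathbb{F}_p$, let $\eta_z(x) = \sum_{j} x_j z^{j-1} \in \mathbb{F}_p$.
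Two distinct strings collide for fewer than $\nu$ values of $z$.
So for any set of at most $L$ strings, some $\eta_z$ is injective on it.

A \emph{test} is a circuit $\Phi(x,Y)$ of \textsc{and} and \textsc{or} gates whose inputs are constants, the literals $[x_j = b]$ and the bits $[i \in Y]$.
By De Morgan's laws, any Boolean circuit in $x$ can be written as a test of proportional size.
The condition $\Gamma(x) \subseteq Y$ has a test of polynomial size as well, namely $\bigwedge_{i \in I} ([i \notin \Gamma(x)] \vee [i \in Y])$.

For $t = 0, \dots, \nu$ in turn, we construct nodes $G_t(z,a,j,b)$, for $z, a \in \mathbb{F}_p$, $j \in [\nu]$ and $b \in \{0,1\}$, such that for small $Y$:
\begin{equation}
G_t(z,a,j,b) = 1 \quad \Leftrightarrow \quad \exists x \in \mathcal{L}_t \colon \ \eta_z(x) = a \ \wedge\ x_j = b \enspace .
\label{eq:invariant}
\end{equation}
For $t = 0$, these are constants.
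Suppose they have been constructed for some $t$.
For a test $\Phi$, obtain $\Phi^{z,a}$ by replacing each literal $[x_j = b]$ with the node $G_t(z,a,j,b)$, and let
\begin{equation}
E_t[\Phi] = \bigwedge_{z \in \mathbb{F}_p} \bigvee_{a \in \mathbb{F}_p} \Big( \big( G_t(z,a,1,0) \vee G_t(z,a,1,1) \big) \wedge \Phi^{z,a} \Big) \enspace .
\end{equation}
We claim that, for small $Y$:
\begin{equation}
E_t[\Phi] = 1 \quad \Leftrightarrow \quad \exists x \in \mathcal{L}_t \colon \ \Phi(x,Y) = 1 \enspace .
\label{eq:exists}
\end{equation}
On the one hand, suppose such an $x$ exists.
For each $z$, take $a = \eta_z(x)$.
Every literal true at $x$ is then replaced by a node of value one.
As $\Phi$ is monotone in its inputs, the disjunct of $a$ is one.
On the other hand, suppose $E_t[\Phi] = 1$.
Take $z$ such that $\eta_z$ is injective on $\mathcal{L}_t$, and take $a$ whose disjunct is one.
Then exactly one $x \in \mathcal{L}_t$ has $\eta_z(x) = a$.
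Hence $G_t(z,a,j,b) = [x_j = b]$ for all $j$ and $b$, and so $\Phi(x,Y) = \Phi^{z,a} = 1$.

For $t < \nu$, we let $G_{t+1}(z,a,j,b) = E_t[\Phi]$, where $\Phi(x,Y)$ tests whether, for some $\beta$, the string $x' = x^{t+1 \leftarrow \beta}$ satisfies $\Gamma(x') \subseteq Y$, $\eta_z(x') = a$ and $x'_j = b$.
By \eqref{eq:exists}, this establishes \eqref{eq:invariant} for $t+1$.
The output is $E_\nu[\varphi]$.

Finally, we replace the constant 0 by the conjunction and the constant 1 by the disjunction of all inputs.
As $|I| \geq L/2 > \rho s^\rho$, this changes no value for non-empty small $Y$.
The empty set is now rejected.

(1) The construction uses $2\nu^2p^2 + 1$ expressions $E_t[\Phi]$.
Each adds $p^2$ copies of a test of size polynomial in $s$.

(2) For a satisfying assignment $x$, let $Y = \bigcup_{t \in [\nu]} \Gamma(x_1 \cdots x_t 0^{\nu-t})$.
Then $0 < |Y| \leq \nu D \leq s$ and $x \in \mathcal{L}_\nu$.
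By \eqref{eq:exists}, $Y$ is accepted.

(3) holds by \eqref{eq:exists} with $t = \nu$ and $\Phi = \varphi$.
\end{proof}

For the rest of this section, fix $\rho \geq 2$, and let $c$, $s$ and $C$ be as in Lemma~\ref{lem:circuit}.
Set
\begin{equation}
m = \max\{c, \rho\}, \quad k = \rho m, \quad \lambda = s^\rho, \quad q = s^{\rho+2}, \quad \Delta = \lambda^m, \quad K = 2\rho^2 \Delta \enspace .
\end{equation}
The numbers $m$ and $k$ and the constants hidden in $O(\cdot)$ depend only on $\rho$.
We have
\begin{equation}
|C|^\rho \leq \Delta, \qquad s^k = \Delta, \qquad \lambda^k = \Delta^\rho, \qquad q^k = \Delta^{\rho+2} \enspace .
\label{eq:parameters}
\end{equation}
Next, we compose $C$ with itself and represent each node of the result by $2K$ variables.

\begin{definition}
\label{def:sites}
An \emph{address} is a word $\tau$ over $I$ of length $|\tau| \leq k$.
A \emph{site} is a pair $g = (\tau, w)$ of an address $\tau(g) = \tau$ and a node $w$ of $C$.
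Its \emph{cuts} are as follows:
\begin{enumerate}
\item If $w$ is a gate, they are the sets $\{\tau\} \times Z$ for the cuts $Z$ of $w$.
\item If $w$ is an input $i$ and $|\tau| < k$, the only cut is $\{(\tau i, o)\}$.
\item If $w$ is an input and $|\tau| = k$, there is no cut, and $g$ is called \emph{terminal}.
\end{enumerate}
Let $g_0$ be the site with the empty address and the node $o$.
The set $J$ consists of the variables $v = (g, \sigma, \kappa)$ with a site $g$, a \emph{sign} $\sigma \in \{0,1\}$ and $\kappa \in [K]$.
We write $\tau(v) = \tau(g)$.
\end{definition}

We order the sites by decreasing length of the address and, for each address, topologically.
Thus, the members of a cut of $g$ precede $g$.
For a set $P \ni g_0$ of sites and $v \in J$, let
\begin{equation}
d(P,v) = \min \{ |\tau(v)| - |\tau(g)| \mid g \in P,\ \tau(g) \textnormal{ is a prefix of } \tau(v) \} \enspace .
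\end{equation}

\begin{definition}
\label{def:treedata}
Consider a sequence $h = ((v_1, Z_1), \dots, (v_\ell, Z_\ell))$ with $\ell \geq 0$, in which $v_l \in J$ and $Z_l$ is a cut of the site of $v_l$.
Let $P_l = \{g_0\} \cup Z_1 \cup \dots \cup Z_l$ and $P(h) = P_\ell$.
We call $h$ a \emph{history} iff
\begin{equation}
\cost(h) = \sum_{l=1}^{\ell} \big( m + d(P_{l-1}, v_l) \big) < k \enspace .
\end{equation}
For a history $h$, a sign $\sigma$ and $\kappa \in [K]$, let
\begin{equation}
x(h,\sigma,\kappa) = \{v_1, \dots, v_\ell\} \cup \{ (g,\sigma,\kappa) \mid g \in P(h) \} \enspace .
\end{equation}
The \emph{tree data} consists of the set $A$ of all points $x(h,1,\kappa)$ and the set $B$ of all points $x(h,0,\kappa)$.
\end{definition}

The cost is what makes the reduction tight.
A step of cost $j$ multiplies the number of points by roughly $q^j$, and we shall see that it multiplies the number of leaves by roughly $\lambda^j$.

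Every history satisfies
\begin{equation}
\ell < \rho, \qquad |P(h)| < 2\rho, \qquad |\tau(g)| \leq \cost(h) \ \textnormal{ for all } g \in P(h) \enspace .
\label{eq:history}
\end{equation}
Indeed, the $l$-th step costs at least $m$, adds at most two sites, and increases the greatest length of an address by at most $1 + d(P_{l-1}, v_l)$.

\begin{lemma}
\label{lem:treedata}
The tree data has the following properties:
\begin{enumerate}
\item It is computable in polynomial time, $N = O(\Delta^{\rho+4})$, and every point has fewer than $3\rho$ ones.
\item $A$ and $B$ are non-empty and disjoint.
\item If $\varphi$ is satisfiable, a tree with $O(\Delta^3)$ nodes separates the data.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are $O(1)$ choices of $\ell$ and of the numbers $d_l = d(P_{l-1}, v_l)$.
Given these and the earlier steps, there are at most $2\rho q^{d_l}$ choices for the address of $v_l$, at most $2K|C|$ for the rest of $v_l$, and at most two for $Z_l$.
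As $K = O(q^m)$, this makes $O(|C| q^{m + d_l})$ choices.
So there are $O(|C|^\rho q^k) = O(\Delta^{\rho+3})$ histories, by \eqref{eq:parameters}.
Each yields $2K$ points.
The histories can be enumerated in polynomial time because $|J|$ is polynomial and $\ell < \rho$.
The bound on the number of ones follows from \eqref{eq:history}.

For (2) and (3), call a set $H$ of sites \emph{closed} iff $g_0 \in H$ and $H$ meets every cut of every site in $H$.
Given a closed set $H$, consider the tree that tests the $2K|H|$ variables of these sites, in the order of the sites, and outputs the sign of the first variable found to be one (and 0 if there is none).
On a point $x(h,\sigma,\kappa)$, it finds such a variable, because $g_0 \in H \cap P(h)$.
This variable is none of the $v_l$: if the site of $v_l$ is in $H$, there is an earlier site $g \in Z_l \cap H$, and the variable $(g,\sigma,\kappa)$ is one.
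Hence the output is $\sigma$.

(2) The set of all sites is closed, so $A \cap B = \emptyset$.
The empty history contributes to both sets.

(3) Let $C$ accept $Y$ with $|Y| \leq s$.
Let $H$ consist of the sites $(\tau,w)$ such that $\tau$ is a word over $Y$ and $w$ has the value one on $Y$.
Then $H$ is closed, and $|H| \leq (k+1) s^k |C| = O(\Delta^2)$.
The tree has $4K|H| + 1 = O(\Delta^3)$ nodes.
\end{proof}

For unsatisfiable $\varphi$, we argue as an adversary who answers the tests of a tree.
The next definition measures how much room is left after the variables in a set $Q$ have been answered with zero.

\begin{definition}
\label{def:safe}
Let $Q \subseteq J$, $r \in \{0, \dots, \rho\}$ and $Y \subseteq I$.
We define the following properties \emph{under $Q$}, by recursion along the order of the sites.
\begin{enumerate}
\item A site is \emph{$r$-free} iff at most $(\rho - r)\Delta$ of its variables are in $Q$.
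\item A site $(\tau,w)$ with a gate $w$ is \emph{$(r,Y)$-safe} iff it is $r$-free and has a cut consisting of $(r,Y)$-safe sites.
\item A site $(\tau,i)$ with an input $i$ is \emph{$(r,Y)$-safe} iff it is $r$-free, $i \notin Y$, and either $|\tau| = k$ or $\tau i$ is $r$-robust.
\item An address $\tau$ is \emph{$r$-robust} iff $(\tau,o)$ is $(r,Y')$-safe for all $Y' \subseteq I$ with $|Y'| \leq r\lambda$.
\end{enumerate}
We write \emph{$r$-safe} for $(r,\emptyset)$-safe.
\end{definition}

By induction along the same order, each of these properties is preserved when $Q$ or $Y$ is replaced by a subset, and when $r$ is decreased.

\begin{lemma}
\label{lem:initial}
If $\varphi$ is unsatisfiable, $g_0$ is $\rho$-safe under $\emptyset$.
\end{lemma}

\begin{proof}
Under $\emptyset$, all sites are $\rho$-free.
We show that every address $\tau$ is $\rho$-robust, assuming this for all longer addresses.
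By this assumption and Def.~\ref{def:safe}, a site $(\tau,w)$ is $(\rho,Y)$-safe iff $w$ has the value zero on $Y$.
By Lemma~\ref{lem:circuit}, $o$ has the value zero whenever $|Y| \leq \rho\lambda$.
\end{proof}

The following lemma says that a site loses one level of safety only after many tests that the adversary could have answered with one.

\begin{lemma}
\label{lem:open}
Let $r \geq 1$ and $Q \subseteq Q' \subseteq J$.
Call $v \in Q' \setminus Q$ \emph{open} iff its site is terminal or has a cut consisting of sites that are $(r-1)$-safe under $Q'$.
For an address $\tau$, let
\begin{equation}
W(\tau) = \sum_{\substack{v \textnormal{ open}\\ \tau \textnormal{ a prefix of } \tau(v)}} \lambda^{|\tau| - |\tau(v)|} \enspace .
\end{equation}
If a site with the address $\tau$ is $r$-safe under $Q$ and not $(r-1)$-safe under $Q'$, then $W(\tau) \geq \Delta/\lambda$.
\end{lemma}

\begin{proof}
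Call an address \emph{lost} iff it is $r$-robust under $Q$ and not $(r-1)$-robust under $Q'$.
For any address $\tau$, let $F_\tau$ be the set of inputs $i$ such that $\tau i$ is a lost address.
By the definition of $W$,
\begin{equation}
W(\tau) \geq \frac{1}{\lambda} \sum_{i \in F_\tau} W(\tau i) \enspace .
\label{eq:recursion}
\end{equation}

Firstly, we show for all $\tau$ and $Y$:
\begin{quote}
$(*)$ If a site with the address $\tau$ is $(r, Y \cup F_\tau)$-safe under $Q$ and not $(r-1,Y)$-safe under $Q'$, then $W(\tau) \geq \Delta$.
\end{quote}
Let $g = (\tau,w)$ be the first such site.
If $w$ is a gate, $g$ has a cut whose sites are $(r, Y \cup F_\tau)$-safe under $Q$.
They have the address $\tau$ and precede $g$, so they are $(r-1,Y)$-safe under $Q'$.
If $w$ is an input $i$, then $i \notin Y \cup F_\tau$.
So either $g$ is terminal, or $\tau i$ is $(r-1)$-robust under $Q'$, which makes $(\tau i, o)$ an $(r-1)$-safe site under $Q'$.
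In each case, all variables of $g$ in $Q' \setminus Q$ are open, and $g$ can fail to be $(r-1,Y)$-safe under $Q'$ only by not being $(r-1)$-free.
As $g$ is $r$-free under $Q$, more than $\Delta$ of its variables are in $Q' \setminus Q$.
This proves $(*)$.

Secondly, we show that $W(\tau) \geq \Delta$ for every lost address $\tau$, assuming this for all longer addresses.
If $|F_\tau| \geq \lambda$, it follows from \eqref{eq:recursion}.
Otherwise, choose $Y$ with $|Y| \leq (r-1)\lambda$ such that $(\tau,o)$ is not $(r-1,Y)$-safe under $Q'$.
Then $|Y \cup F_\tau| \leq r\lambda$.
So $(\tau,o)$ is $(r, Y \cup F_\tau)$-safe under $Q$, and $(*)$ applies.

Thirdly, let $\tau$ be as in the statement.
If $F_\tau \neq \emptyset$, the second step and \eqref{eq:recursion} give $W(\tau) \geq \Delta/\lambda$.
If $F_\tau = \emptyset$, then $(*)$ applies with $Y = \emptyset$.
\end{proof}

\begin{lemma}
\label{lem:treelower}
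If $\varphi$ is unsatisfiable, every tree that separates the tree data has at least $\Delta^{\rho-1}$ leaves.
\end{lemma}

\begin{proof}
We may assume that no path tests a variable twice, as removing repeated tests adds no leaves.
For a node $z$ of the tree, let $Q(z)$ be the set of variables answered with zero on the path to $z$.
For a history $h = ((v_1,Z_1), \dots, (v_\ell,Z_\ell))$, call $(z,h)$ a \emph{position of level} $r = \rho - \ell$ iff
\begin{itemize}
\item the variables answered with one on the path to $z$ are precisely $v_1, \dots, v_\ell$, and
\item all sites in $P(h)$ are $r$-safe under $Q(z)$.
\end{itemize}
By \eqref{eq:history}, $r \geq 1$.
Let $\Lambda(z)$ be the number of leaves of the subtree rooted at $z$.
By induction on the height of this subtree, we prove for every position:
\begin{equation}
\Lambda(z) \geq \lambda^{k - \cost(h) - r} \enspace .
\label{eq:leaves}
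\end{equation}

Let $z = z_0, z_1, \dots, z_T$ be the path from $z$ to a leaf along 0-children.
Suppose all sites in $P(h)$ were $(r-1)$-safe under $Q(z_T)$.
Then fewer than $2\rho \cdot \rho\Delta = K$ of their variables would be in $Q(z_T)$.
So for some $\kappa \in [K]$, no variable $(g,\sigma,\kappa)$ with $g \in P(h)$ and $\sigma \in \{0,1\}$ would be in $Q(z_T)$.
Both $x(h,1,\kappa) \in A$ and $x(h,0,\kappa) \in B$ would reach the leaf $z_T$, which is impossible.

Hence there is a least $t$ such that some $g \in P(h)$ is not $(r-1)$-safe under $Q(z_t)$, and $t \geq 1$.
We apply Lemma~\ref{lem:open} to $Q = Q(z)$ and $Q' = Q(z_t)$.
Writing $d_v = d(P(h), v)$, we obtain
\begin{equation}
\sum_{v \textnormal{ open}} \lambda^{-d_v} \geq W(\tau(g)) \geq \lambda^{m-1} \enspace .
\label{eq:weight}
\end{equation}

Every open variable $v$ is tested at a node $z_u$ with $u < t$.
Let $z^v$ be the 1-child of this node.
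We claim that
\begin{equation}
\Lambda(z^v) \geq \lambda^{k - \cost(h) - m - d_v - (r-1)} \enspace .
\label{eq:child}
\end{equation}
If $\cost(h) + m + d_v \geq k$, the right-hand side is at most one, and the claim holds.
Otherwise, $|\tau(v)| \leq \cost(h) + d_v < k$, by \eqref{eq:history}.
So the site of $v$ is not terminal.
As $v$ is open, this site has a cut $Z$ whose sites are $(r-1)$-safe under $Q'$, and therefore under $Q(z^v) = Q(z_u) \subseteq Q'$.
The sites in $P(h)$ are $(r-1)$-safe under $Q(z_u)$ as well, because $u < t$.
Appending $(v,Z)$ to $h$ thus gives a history $h'$ of cost $\cost(h) + m + d_v$ such that $(z^v,h')$ is a position of level $r-1$.
Now \eqref{eq:child} is the induction hypothesis.

The subtrees rooted at the nodes $z^v$ are pairwise disjoint.
Summing \eqref{eq:child} over the open variables and using \eqref{eq:weight} gives \eqref{eq:leaves}.

By Lemma~\ref{lem:initial}, the root and the empty history are a position of level $\rho$.
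So the tree has at least $\lambda^{k-\rho} \geq \lambda^{k-m} = \Delta^{\rho-1}$ leaves.
\end{proof}

\subsection{Ordered Binary Decision Diagrams}

In this section, a point encodes $k$ vertices of a graph together with a question about one of them.
The question is spread over the point in such a way that no variable order reveals it early.

\begin{definition}
Fix $m \geq 2$ and let $k = m^2$.
For a graph $G = (V,E)$, let $p$ be the least prime with $p > k$ and $p^m \geq kn$, and choose a surjection $\pi \colon \mathbb{F}_p^m \to [k] \times V$.
For $l \in [k]$, let $a_l = (1, l, \dots, l^{m-1}) \in \mathbb{F}_p^m$.
The \emph{diagram data} has the variables $J = [k] \times V \times \mathbb{F}_p$.
For $v \in V^k$ and $t \in \mathbb{F}_p^k$, let
\begin{equation}
x(v,t) = \{ (l, v_l, t_l) \mid l \in [k] \} \qquad \textnormal{and} \qquad (i,u) = \pi \Big( \sum_{l \in [k]} t_l a_l \Big) \enspace .
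\end{equation}
The point $x(v,t)$ belongs to $A$ if $u = v_i$, and to $B$ if $u v_i \in E$.
No other points are labeled.
\end{definition}

Any $m$ of the vectors $a_l$ form a Vandermonde matrix and are therefore a basis.
In particular, every pair $(i,u)$ occurs, so the disjoint sets $A$ and $B$ are non-empty.
By Bertrand's postulate, $p^m = O(n)$.
Hence $|J| = O(n^2)$ and $N \leq (np)^k = O(n^{k+m})$.

\begin{lemma}
\label{lem:obdd}
Let $R$ be the number of interior nodes or the width.
\begin{enumerate}
\item For every variable order, some OBDD $\theta$ with $R(\theta) = O(n^3 \chi^k)$ separates the diagram data.
\item Every OBDD $\theta$ that separates the diagram data has $R(\theta) = \Omega(\bar\chi^{k-m} / n^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a proper coloring with $\chi$ colors.
The diagram reads all variables.
Its state consists of $k$ colors, initially arbitrary, and a vector $y \in \mathbb{F}_p^m$, initially zero.
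On reading a one at $(l,w,t)$, it sets the $l$-th color to that of $w$ and adds $t a_l$ to $y$.
At the end, with $(i,u) = \pi(y)$, it accepts iff the $i$-th color is that of $u$.
This diagram separates the data and has at most $|J| \chi^k p^m$ interior nodes.

(2) Consider the variable order of $\theta$.
For $l \in [k]$ and $w \in V$, let $(l, w, t_l(w))$ be the first variable of $\{l\} \times \{w\} \times \mathbb{F}_p$.
For each $l$, let $e_l$ be the last of these $n$ first variables, and let $w_l$ be its vertex.
Let $S$ consist of the $m$ indices $l$ for which $e_l$ comes latest.
Call a variable \emph{early} iff it precedes all $e_l$ with $l \in S$, and \emph{late} otherwise.
Then:
\begin{itemize}
\item For $l \notin S$ and all $w \in V$, the variable $(l, w, t_l(w))$ is early.
\item For $l \in S$ and all $t \in \mathbb{F}_p$, the variable $(l, w_l, t)$ is late.
\end{itemize}

For $v \in V^{[k] \setminus S}$, assign one to the variables $(l, v_l, t_l(v_l))$ with $l \notin S$, and zero to all other early variables.
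Follow this assignment through $\theta$ up to the first node that is a sink or tests a late variable.
The \emph{signature} of $v$ consists of this node and the vector $y = \sum_{l \notin S} t_l(v_l) a_l$.

Suppose $v$ and $v'$ have the same signature and $v_i v'_i \in E$ for some $i \notin S$.
As $(a_l)_{l \in S}$ is a basis, there are $t_l \in \mathbb{F}_p$, for $l \in S$, such that $\pi(y + \sum_{l \in S} t_l a_l) = (i, v_i)$.
Extend both assignments by ones at the variables $(l, w_l, t_l)$ with $l \in S$ and by zeros at all other late variables.
This yields a point of $A$ and a point of $B$ that reach the same sink, a contradiction.

So the tuples with any one signature are an independent set.
If $\theta$ has $b \geq 1$ interior nodes, Lemma~\ref{lem:product} gives $(b+2) p^m \geq \bar\chi^{k-m}$.
The claim follows, as $R(\theta) \geq b/|J|$ for both regularizers.
\end{proof}

\subsection{Disjunctive Normal Forms}

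In this section, we show that the known hard data for one DNF is hard also for a pair.

\begin{definition}[after \citet{alekhnovich-2008}]
Fix $k \geq 1$.
For a graph $G = (V,E)$, the \emph{product data} has the variables $J = [k] \times V$.
The set $A$ consists of the points $x(v) = \{(l,v_l) \mid l \in [k]\}$ with $v \in V^k$.
The set $B$ consists of the points $x(v) \cup \{(i,u)\}$ with $v \in V^k$, $i \in [k]$ and $u v_i \in E$.
\end{definition}

Here, $N = O(n^{k+1})$.

\begin{lemma}
\label{lem:dnf}
For the product data and DNFs regularized by length, the optimum of \textsc{partial-separation} is at least $\bar\chi^k$ and at most $kn\chi^k + kn^2$.
\end{lemma}

\begin{proof}
Firstly, let $\gamma \colon V \to [\chi]$ be a proper coloring, and consider the DNFs
\begin{equation}
\bigvee_{b \in [\chi]^k} \ \bigwedge_{\substack{(l,u) \in J\\ \gamma(u) \neq b_l}} \neg x_{(l,u)}
\qquad \textnormal{and} \qquad
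\bigvee_{l \in [k]} \ \bigvee_{uw \in E} x_{(l,u)} \wedge x_{(l,w)} \enspace .
\end{equation}
The first accepts $A$, and the second accepts $B$.
If the first accepts any $x \in X$, then for each $l$, all vertices $u$ with $x_{(l,u)} = 1$ have the same color.
So the second rejects $x$.
The pair is thus feasible, and its length is at most $kn\chi^k + kn^2$.

Secondly, consider a term of the first DNF of any feasible pair.
Suppose it accepts $x(v)$ and $x(v')$, where $v_i v'_i \in E$.
These points differ at the variable $(i,v'_i)$, so the term does not contain this variable.
Hence it accepts $x(v) \cup \{(i,v'_i)\} \in B$, a contradiction.
The terms therefore define a cover of $V^k$ by independent sets.
By Lemma~\ref{lem:product}, there are at least $\bar\chi^k$ terms.
None is empty, as $B \neq \emptyset$.
\end{proof}

\section{Hardness of Approximation}

We now compare the gaps with the number $N$ of labeled points.
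In each proof, the parameters are constants depending only on $\epsilon$, which we take to be less than one.
Formulas and graphs of bounded size are decided by exhaustive search.

\subsection{Polynomially Negatable Functions}

\begin{theorem}
\label{thm:trees}
Let $\epsilon > 0$.
Unless \textsc{p=np}, neither \textsc{partial-separation} nor \textsc{separation} has a polynomial-time $N^{1-\epsilon}$-approximation algorithm for binary decision trees regularized by the number of nodes.
This holds even if every labeled point has $O(1/\epsilon)$ ones.
\end{theorem}

\begin{proof}
Let $\rho = \lceil 8/\epsilon \rceil$.
Given $\varphi$, run the supposed algorithm on the tree data.
If $\varphi$ is satisfiable, the optimum of either problem is $O(\Delta^3)$, by Lemma~\ref{lem:treedata}.
The algorithm then returns a solution of cost $O(\Delta^{3 + (\rho+4)(1-\epsilon)})$.
This is $o(\Delta^{\rho-1})$ because $(\rho+4)\epsilon > 8$.
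If $\varphi$ is unsatisfiable, every feasible solution costs at least $\Delta^{\rho-1}$, by Lemma~\ref{lem:treelower}.
Comparing the cost with $\Delta^{\rho-1}$ thus decides \textsc{3-sat}.
\end{proof}

\begin{theorem}
\label{thm:obdd}
Let $\epsilon > 0$.
Unless \textsc{p=np}, neither \textsc{partial-separation} nor \textsc{separation} has a polynomial-time $N^{1-\epsilon}$-approximation algorithm for OBDDs regularized by the number of interior nodes or by width.
This holds whether the variable orders are free or prescribed.
\end{theorem}

\begin{proof}
Choose $m \geq 2$ such that $k = m^2$ satisfies $(k+m)\epsilon > 2m + 9$.
Apply Theorem~\ref{thm:coloring} with $\delta = 1/k$, and run the supposed algorithm on the diagram data.
If $\chi \leq n^{1/k}$, the optimum is $O(n^4)$, by Lemma~\ref{lem:obdd}.
The returned cost is then $O(n^{4 + (k+m)(1-\epsilon)}) = o(n^{k-m-5})$.
If $\chi \geq n^{1-1/k}$, then $\bar\chi^{k-m} \geq n^{k-m-2}$ for large $n$.
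Every feasible solution then costs $\Omega(n^{k-m-5})$, by the same lemma.
So the algorithm distinguishes the two cases.
\end{proof}

\subsection{Disjunctive Normal Forms}

\begin{theorem}
\label{thm:dnf}
Let $\epsilon > 0$.
Unless \textsc{p=np}, \textsc{partial-separation} has no polynomial-time $N^{1-\epsilon}$-approximation algorithm for DNFs regularized by length.
\end{theorem}

\begin{proof}
Choose $k$ with $(k+1)\epsilon > 5$.
Apply Theorem~\ref{thm:coloring} with $\delta = 1/k$, and run the supposed algorithm on the product data.
If $\chi \leq n^{1/k}$, the optimum is $O(n^2)$, by Lemma~\ref{lem:dnf}.
The returned cost is then $O(n^{2 + (k+1)(1-\epsilon)}) = o(n^{k-2})$.
If $\chi \geq n^{1-1/k}$, the optimum is at least $\bar\chi^k \geq n^{k-2}$ for large $n$.
So the algorithm distinguishes the two cases.
\end{proof}

\section{Approximation}

In this section, we establish the last column of Tab.~\ref{tab:results}.

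\subsection{Polynomially Negatable Functions}

The first part of the next theorem is elementary.
The second is the greedy algorithm of Moshkov \citep{moshkov-2011}, whose analysis we recall.

\begin{theorem}
\textsc{partial-separation} can be approximated in polynomial time
\begin{enumerate}
\item within $O(N)$, for the forms and regularizers of Theorems~\ref{thm:trees} and \ref{thm:obdd};
\item within $O(\ln N)$, for binary decision trees regularized by depth.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, we construct one separating form and pair it with its negation.

(1) Fix an order of $J$.
At each node reached by several labeled points, test the first variable on which they are not all equal.
This tree has $N-1$ interior nodes.
Merging its leaves by label gives an OBDD.
The optimum is at least one.

(2) For $S \subseteq A \cup B$, let $\psi(S) = |S \cap A| \cdot |S \cap B|$ and $S_{jb} = \{x \in S \mid x_j = b\}$.
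At a node reached by $S$ with $\psi(S) > 0$, test a variable $j$ that minimizes $\max_b \psi(S_{jb})$.
Let $d$ be the least depth of a separating tree.
Walk down such a tree, choosing at each test $j$ an answer $b$ that maximizes $\psi(S_{jb})$.
No pair in $A \times B$ reaches the final leaf with both members.
So for one of the at most $d$ answers, at least $\psi(S)/d$ of the pairs counted by $\psi(S)$ are not counted by $\psi(S_{jb})$.
Hence the greedy test leaves at most $(1 - 1/d)\psi(S)$ pairs in each child.
The greedy tree thus has depth at most $1 + d \ln(|A||B|)$.
\end{proof}

\subsection{Disjunctive Normal Forms}

For a pair of DNFs, the terms cannot be chosen separately for each point, since every term of one form must contradict every term of the other.
We coordinate the choices by a linear program.
We round it with thresholds shared by all points, in the manner of \citet{kleinberg-2002}.

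\begin{theorem}
\textsc{partial-separation} for DNFs can be approximated in polynomial time within $O(\ln N)$ for depth, and within $O(N \ln N)$ for length.
\end{theorem}

\begin{proof}
Consider sets $S_x \subseteq J$, one for each $x \in A \cup B$.
Call $(a,b) \in A \times B$ \emph{covered} iff $a_j \neq b_j$ for some $j \in S_a \cap S_b$.
For each $x$, form the term that fixes the variables in $S_x$ to their values in $x$.
The terms of $a$ and $b$ accept no common point iff $(a,b)$ is covered.
So if all pairs are covered, the terms of $A$ and the terms of $B$ are a feasible pair of DNFs.
Conversely, given a feasible pair, let $S_x$ be the set of variables of a term accepting $x$.
Then all pairs are covered.

The optimum for depth, and also that for length, is therefore at least the optimum $\mu \geq 1$ of the program
\begin{align}
\min_{y \in [0,1]^{(A \cup B) \times J}} \quad & \max_{x \in A \cup B} \sum_{j \in J} y_{xj} \\
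\textnormal{subject to} \quad & \forall (a,b) \in A \times B \colon \sum_{j \colon a_j \neq b_j} \min\{y_{aj}, y_{bj}\} \geq 1 \enspace .
\label{eq:lp}
\end{align}
With auxiliary variables for the maximum and the minima, this is a linear program of polynomial size.
Let $y$ be an optimal solution, and let $T = \lceil 2 \ln N \rceil$.
Draw $\xi_{jt} \in (0,1]$ uniformly and independently for $j \in J$ and $t \in [T]$, and set
\begin{equation}
S_x = \{ j \in J \mid \exists t \in [T] \colon \xi_{jt} \leq y_{xj} \} \enspace .
\end{equation}
By \eqref{eq:lp}, a pair $(a,b)$ is uncovered with probability
\[
\prod_{j \colon a_j \neq b_j} (1 - \min\{y_{aj}, y_{bj}\})^T \leq e^{-T} \leq N^{-2} \enspace .
\]
Moreover, $\mathbb{E}[2^{|S_x|}] \leq \prod_j (1 + y_{xj})^T \leq e^{T\mu}$.
As there are at most $N^2/4$ pairs, the random variable
\begin{equation}
\Psi = |\{\textnormal{uncovered pairs}\}| + \frac{1}{2N \cdot 3^{T \lceil \mu \rceil}} \sum_{x \in A \cup B} 2^{|S_x|}
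\end{equation}
has expectation at most $3/4$.

We fix the $\xi_{jt}$ one at a time, without increasing the conditional expectation of $\Psi$.
This takes polynomial time, for two reasons.
Each $\xi_{jt}$ matters only through one of the at most $N+1$ intervals into which the numbers $y_{xj}$ divide $(0,1]$.
And both $2^{|S_x|}$ and the indicator that a pair is uncovered are products, over $j$, of independent factors with explicit conditional expectations.

We end with $\Psi < 1$.
Thus all pairs are covered, and $|S_x| \leq \log_2(2N) + T \lceil \mu \rceil \log_2 3 = O(\mu \ln N)$ for all $x$.
The resulting pair has total depth $O(\mu \ln N)$ and total length $O(\mu N \ln N)$.
\end{proof}

\section{Conclusion}

We asked where the approximability of \textsc{partial-separation} lies between $\ln N$ and $N$.
For the size of decision trees, the size and width of OBDDs and the length of DNFs, we have raised the lower bound of \citet{stein-2021} from logarithmic to $N^{1-\epsilon}$, still assuming only $\textsc{p} \neq \textsc{np}$, and we have shown that the exponent cannot be improved.
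For trees and OBDDs, the same bound holds for a single consistent form.
For depth, the bound of Stein and Andres is optimal up to a constant factor.
We have not determined this constant, nor the factors of order $N^{o(1)}$ in the other cases.

\end{document}
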